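# An Elementary Separation of Sign-rank from Three of its Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sign-rank* of a $\pm1$ matrix is the least dimension in which its entries are the signs of inner products. Hatami, Hatami, Pires, Tao, and Zhao proved that an $n\times n$ matrix can have sign-rank $\Omega(n^{1/3}/\log n)$ while the lower bounds given by VC dimension, average margin, and monochromatic rectangles all stay constant. Their proof depends on Warren's theorem from real algebraic geometry and on a rectangle theorem derived from the Yao–Yao partition.

We give a short, self-contained proof that needs neither.

- We find the large monochromatic rectangles by taking three medians. This also lowers the bound on the inverse rectangle ratio from $2^{15}$ to $32$.
- We obtain the sign-rank bound by minimizing one polynomial and counting monomials. This also improves the bound to $\Omega(n^{1/3})$.

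Beyond basic calculus and linear algebra, we use only the minimax theorem.

## 1 Introduction

Let $A$ be a *sign matrix*, that is, a matrix with entries in $\{-1,1\}$. Vectors $u_i,v_j\in\mathbb R^d$ *sign-represent* $A$ if $A_{ij}\langle u_i,v_j\rangle>0$ for every row $i$ and column $j$. The least $d$ for which such vectors exist is the *sign-rank* $\mathrm{rank}_\pm(A)$, introduced by Paturi and Simon [PS86]. This note concerns the gap between sign-rank and three parameters that are used to bound it from below.

**The three lower bounds:** The first parameter is the *VC dimension* $\mathrm{VC}(A)$, the largest size of a set of columns on which the rows display every sign pattern. The other two are defined as in [HHP⁺22].

**Definition 1.1** (Average margin). *Let*
$$\mathrm m^{\mathrm{avg}}(A)=\inf_\nu\ \sup_{u,v}\ \min_i\ \mathbb E_{j\sim\nu}|\langle u_i,v_j\rangle|,$$
*where $\nu$ is a distribution on the columns, and $u,v$ is a sign-representation of $A$ by unit vectors of any dimension.*

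**Definition 1.2** (Rectangle ratio). *Call $S\times T$ a* monochromatic rectangle *if $A$ is constant on it. Let*
$$\mathrm{rect}(A)=\inf_{\mu,\nu}\ \max_{S\times T\text{ monochromatic}}\mu(S)\,\nu(T),$$
*where $\mu$ and $\nu$ are distributions on the rows and on the columns.*

Each of $\mathrm{VC}(A)$, $\mathrm m^{\mathrm{avg}}(A)^{-1}$, and $\frac12\log_2(\mathrm{rect}(A)^{-1})-1$ is at most $\mathrm{rank}_\pm(A)$, by the arguments of [PS86], [For02], and [APP⁺05] respectively. The main theorem of Hatami, Hatami, Pires, Tao, and Zhao says that all three can be far from the truth at once.

**Theorem 1.3** ([HHP⁺22, Theorem 3.2]). *Some $n\times n$ sign matrices $A$ have $\mathrm{rank}_\pm(A)=\Omega(n^{1/3}/\log n)$, although $\mathrm{VC}(A)\le2$ and $\mathrm m^{\mathrm{avg}}(A)^{-1}\le\mathrm{rect}(A)^{-1}\le2^{15}$.*

**The earlier proof:** The only proof of Theorem 1.3 that we know is the original one; see [HH24] for a survey of its context. It starts from points and lines with $\Omega(n^{4/3})$ incidences, and considers all sign matrices that equal $1$ away from the incidences. Two substantial theorems then do the work.

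To find rectangles, the incidence matrix is sign-represented in $\mathbb R^6$. The theorem of Alon, Pach, Pinchasi, Radoičić, and Sharir [APP⁺05] is extended to product measures by a limiting argument and applied to this representation. That theorem rests on the Yao–Yao partition of continuous measures [YY85].

To find a matrix of large sign-rank, the size of the family is compared with the number of all matrices of small sign-rank, as in [AFR85, BDES02, AMY16]. The estimate for this number rests on Warren's theorem [War68].

**Contributions and organization:** We keep the point-line construction of [HHP⁺22] and show that neither theorem is needed to analyze it. The direct arguments also give better bounds.

**Theorem 1.4** (Main Theorem). *For every $n\ge2$, there is an $n\times n$ sign matrix $A$ with*
$$\mathrm{rank}_\pm(A)=\Omega(n^{1/3}),\qquad \mathrm{VC}(A)\le2,\qquad \mathrm m^{\mathrm{avg}}(A)^{-1}\le\mathrm{rect}(A)^{-1}\le32.$$

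- Section 2 proves $\mathrm m^{\mathrm{avg}}(A)\ge\mathrm{rect}(A)$. This inequality and its minimax proof are due to [HHP⁺22], and we include them to keep the note self-contained.
- Section 3.1 finds the rectangles. Once three medians are moved to zero, the three terms of the incidence equation $ax+b-y=0$ have the same sign on a large rectangle, and so they cannot cancel.
- Section 3.2 shows that $m$ freely chosen entries can force sign-rank $\lfloor m/6\rfloor/(10n)$. Different choices of signs give different local minima of one polynomial of degree $28$, and a count of monomials limits the number of these minima.
- Section 3.3 applies both lemmas to a grid.

The devices in these lemmas have precedents. Splitting lines at the median slope is familiar from prune-and-search algorithms [Meg84]. Counting regions through critical points is classical [Mil64], and adding high powers of the variables to simplify the critical equations is a standard technique in real algebraic algorithms [BPR06]. Auxiliary variables that turn inequalities into equations appear in [Ben83], and grouping the polynomials into products appears in [AFR85, Alo86]. The logarithm in Theorem 1.3 could also be removed by applying Warren's theorem to the free entries alone, as is done for partial matrices in [FHV26, Section 6.2]. Our contribution is the short route through the whole theorem.

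## 2 Notation and Background

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ for the indicator function of $S$. A *median* of a real random variable $X$ is a number $c$ with $\Pr[X\le c]\ge\frac12$ and $\Pr[X\ge c]\ge\frac12$. A median always exists.

Von Neumann's minimax theorem states that every finite real matrix $M$ satisfies
$$\min_\mu\max_R\ \mathbb E_{i\sim\mu}M_{iR}=\max_\eta\min_i\ \mathbb E_{R\sim\eta}M_{iR},$$
where $\mu$ and $\eta$ are distributions on its rows and on its columns.

**Proposition 2.1** ([HHP⁺22, Theorem 3.1]). *All sign matrices satisfy $\mathrm m^{\mathrm{avg}}(A)\ge\mathrm{rect}(A)$.*

*Proof.* Fix $\nu$ and $0<\delta<1$. Apply the minimax theorem to $M_{iR}=\mathbf 1_S(i)\nu(T)$, where $R=S\times T$ runs over the nonempty monochromatic rectangles. The left side is at least $\mathrm{rect}(A)$. Mixing an optimal distribution on the right side with the uniform one gives a distribution $\eta$ of full support such that
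$$\Pr_{R\sim\eta,\ j\sim\nu}[(i,j)\in R]\ge(1-\delta)\,\mathrm{rect}(A)\qquad\text{for every row } i.\tag{1}$$

Give each rectangle $R=S\times T$ a coordinate, let $c_R$ be the value of $A$ on $R$, and put
$$u_i(R)=\sqrt{\eta(R)}\,\mathbf 1_S(i),\qquad v_j(R)=c_R\sqrt{\eta(R)}\,\mathbf 1_T(j).$$
Then $A_{ij}\langle u_i,v_j\rangle=\Pr_{R\sim\eta}[(i,j)\in R]$. This is positive, because a single entry is a monochromatic rectangle.

All these vectors have length at most $1$. Two extra coordinates, one for the rows and one for the columns, make them unit vectors without changing any $\langle u_i,v_j\rangle$. By (1), we have $\min_i\mathbb E_{j\sim\nu}|\langle u_i,v_j\rangle|\ge(1-\delta)\,\mathrm{rect}(A)$. Since $\nu$ and $\delta$ were arbitrary, the claim follows. $\square$

## 3 Main Results

### 3.1 Monochromatic rectangles from three medians

Our first lemma holds for every configuration in the plane and every choice of signs on its incidences.

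**Lemma 3.1.** *Let $A$ be a sign matrix whose rows are distinct non-vertical lines in $\mathbb R^2$ and whose columns are distinct points. Suppose that $A_{\ell p}=1$ whenever $p\notin\ell$. Then $\mathrm{VC}(A)\le2$ and $\mathrm{rect}(A)\ge\frac1{32}$.*

*Proof.* No three columns display both $(-1,-1,-1)$ and $(-1,-1,1)$, since two points lie on only one line. Hence $\mathrm{VC}(A)\le2$.

Fix distributions $\mu$ on the lines and $\nu$ on the points. If some row or column has mass at least $\frac1{16}$, then the entries carrying its more likely sign form a monochromatic rectangle of mass at least $\frac1{32}$. So assume that each line and each point has mass less than $\frac1{16}$.

Write points as $(x,y)$ and lines as $y=ax+b$. Translate the plane horizontally so that $0$ is a median of $x$. In the new coordinates, let $a_0$ and $b_0$ be medians of $a$ and $b$, and apply the map $(x,y)\mapsto(x,\,y-a_0x-b_0)$. It preserves incidences and replaces $(a,b)$ by $(a-a_0,b-b_0)$. Now $0$ is a median of each of $x$, $a$, and $b$.

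Consider the four closed quadrants of the $(a,b)$-plane. The masses of any two adjacent quadrants sum to at least $\frac12$, so if one has mass less than $\frac14$, then both its neighbors have mass more than $\frac14$. In any case, two opposite quadrants have mass at least $\frac14$ each. The reflection $x\mapsto-x$ negates $a$ and keeps the three medians at $0$, so we may assume that these quadrants are
$$L^+=\{a\ge0,\ b\ge0\}\qquad\text{and}\qquad L^-=\{a\le0,\ b\le0\}.$$
The two sets of points
$$P^+=\{x\ge0,\ y\le0\}\qquad\text{and}\qquad P^-=\{x\ge0,\ y\ge0\}$$
cover $\{x\ge0\}$, so $\nu(P^s)\ge\frac14$ for some sign $s$.

On $L^s\times P^s$, the numbers $ax$, $b$, and $-y$ are all nonnegative or all nonpositive. An incidence $ax+b-y=0$ therefore forces $ax=b=y=0$, which means that the line is the horizontal axis or the point is the origin. Remove this one line and this one point, if present. The remaining rectangle has all entries equal to $1$, and its mass is at least $\left(\frac14-\frac1{16}\right)^2>\frac1{32}$. $\square$

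### 3.2 Many free entries force large sign-rank

The second lemma depends only on how many entries we are allowed to choose.

**Lemma 3.2.** *Let $E\subseteq[n]\times[n]$ and $t=\lfloor|E|/6\rfloor$. Some $n\times n$ sign matrix that equals $1$ outside $E$ has sign-rank at least $t/(10n)$.*

*Proof.* Discard elements so that $|E|=6t$, and split $E$ into sets $E_1,\dots,E_t$ of size six. Let $\mathcal A$ be the family of the $2^{6t}$ sign matrices that equal $1$ outside $E$, and let $d$ be the largest sign-rank in $\mathcal A$. Put $k=2nd+t$, and write $z\in\mathbb R^k$ as
$$z=(u_1,\dots,u_n,v_1,\dots,v_n,w_1,\dots,w_t),\qquad u_i,v_j\in\mathbb R^d,\quad w_r\in\mathbb R.$$
Define a polynomial of degree at most $26$ by
$$Q(z)=\sum_{r=1}^t\Bigl(1-w_r\prod_{(i,j)\in E_r}\langle u_i,v_j\rangle\Bigr)^2,$$
and define pairwise disjoint open sets
$$U_A=\{z:\ A_{ij}\langle u_i,v_j\rangle>0\text{ for all }(i,j)\in E\},\qquad A\in\mathcal A.$$

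Each $U_A$ contains a zero of $Q$: take a sign-representation of $A$ in $\mathbb R^d$, and let $w_r$ be the reciprocal of the $r$-th product. On the boundary of $U_A$, one of the products vanishes, so $Q\ge1$ there. Since $\mathcal A$ is finite, we can fix $\epsilon>0$ so small that
$$G(z)=Q(z)+\epsilon\sum_{h=1}^k z_h^{28}$$
takes a value below $1$ in every $U_A$.

As $G(z)\to\infty$ when $\|z\|\to\infty$, the function $G$ attains a minimum on the closure of $U_A$, say at $z^A$. This minimum is below $1$, so $z^A$ is not on the boundary. Thus $z^A\in U_A$ and $\nabla G(z^A)=0$. We have found a set $Z=\{z^A:A\in\mathcal A\}$ of $2^{6t}$ distinct points, all satisfying
$$z_h^{27}=-\frac1{28\epsilon}\,\frac{\partial Q}{\partial z_h}(z)\qquad\text{for every }h\in[k].\tag{2}$$

Every real function on $Z$ is the restriction of a polynomial, because $\prod_{B\ne A}\|z-z^B\|^2$ vanishes at all points of $Z$ except $z^A$. The right side of (2) has degree at most $25$, so a monomial with some exponent at least $27$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, the $27^k$ monomials with all exponents at most $26$ span the functions on $Z$. Comparing dimensions gives
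$$2^{6t}=|Z|\le27^k\le2^{5k}=2^{10nd+5t}.$$
Hence $t\le10nd$. $\square$

### 3.3 Sign-rank vs. the three lower bounds

It remains to supply many incidences. As in [HHP⁺22], we use the grid of Elekes [Ele02].

*Proof of Theorem 1.4.* Let $N=\lfloor(n/2)^{1/3}\rfloor$. Take the $2N^3$ points of $[N]\times[2N^2]$, and the $N^3$ lines $y=ax+b$ with $a\in[N]$ and $b\in[N^2]$. Each line contains one of these points for every $x\in[N]$, so the set $E$ of incident pairs has size $N^4$. Add arbitrary new points and non-vertical lines until there are $n$ of each. Index the rows by the lines and the columns by the points.

Lemma 3.2 gives a sign matrix $A$ that equals $1$ outside $E$ and has
$$\mathrm{rank}_\pm(A)\ge\frac{\lfloor N^4/6\rfloor}{10n}=\Omega(n^{1/3}).$$
Lemma 3.1 gives $\mathrm{VC}(A)\le2$ and $\mathrm{rect}(A)^{-1}\le32$. Proposition 2.1 gives $\mathrm m^{\mathrm{avg}}(A)^{-1}\le\mathrm{rect}(A)^{-1}$. $\square$

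## 4 Concluding remarks

The bound $\Omega(n^{1/3})$ is tight for these matrices, by a standard argument from [AFR85]. Number the columns $1,\dots,n$, and let $J_i$ be the set of columns in which row $i$ is negative, so that $|J_i|\le N$. Then $A_{ij}$ is the sign of $\prod_{j'\in J_i}(j-j')^2-\frac12$, a polynomial in $j$ of degree at most $2N$. Hence $\mathrm{rank}_\pm(A)\le2N+1$.

Under the condition $\mathrm{VC}(A)\le2$ alone, the largest possible sign-rank is $n^{1/2}$ up to logarithmic factors [AMY16]. We do not know how much of this survives when the rectangle ratio is bounded below.

**Question 4.1.** *Are there $c>0$ and $n\times n$ sign matrices $A$ with $\mathrm{VC}(A)\le2$, $\mathrm{rect}(A)^{-1}=O(1)$, and $\mathrm{rank}_\pm(A)=\Omega(n^{1/3+c})$?*

Like the original proof, ours does not identify which signs to choose. It therefore does not address the request for explicit examples in [HHP⁺22, Problem 4.1].

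## References

[AFR85] Noga Alon, Peter Frankl, and Vojtěch Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS 1985*, pages 277–280.

[Alo86] Noga Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 33(1):62–71, 1986.

[AMY16] Noga Alon, Shay Moran, and Amir Yehudayoff. Sign rank versus VC dimension. In *COLT 2016*, pages 47–80.

[APP⁺05] Noga Alon, János Pach, Rom Pinchasi, Radoš Radoičić, and Micha Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111(2):310–326, 2005.

[BDES02] Shai Ben-David, Nadav Eiron, and Hans Ulrich Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, 3:441–461, 2002.

[Ben83] Michael Ben-Or. Lower bounds for algebraic computation trees. In *STOC 1983*, pages 80–86.

[BPR06] Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

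[Ele02] György Elekes. SUMS versus PRODUCTS in number theory, algebra and Erdős geometry. In *Paul Erdős and his Mathematics II*, volume 11 of *Bolyai Soc. Math. Stud.*, 2002.

[FHV26] Florian Frick, Kaave Hosseini, and Aliaksei Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

[For02] Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65(4):612–625, 2002.

[HH24] Hamed Hatami and Pooya Hatami. Structure in communication complexity and constant-cost complexity classes. arXiv:2401.14623, 2024.

[HHP⁺22] Hamed Hatami, Pooya Hatami, William Pires, Ran Tao, and Rosie Zhao. Lower bound methods for sign-rank and their limitations. *Electronic Colloquium on Computational Complexity*, Report No. 79, 2022.

[Meg84] Nimrod Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31(1):114–127, 1984.

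[Mil64] John Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15:275–280, 1964.

[PS86] Ramamohan Paturi and Janos Simon. Probabilistic communication complexity. *J. Comput. System Sci.*, 33(1):106–123, 1986.

[War68] Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[YY85] Andrew C. Yao and F. Frances Yao. A general approach to $d$-dimensional geometric queries. In *STOC 1985*, pages 163–168.
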